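\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\one}{{\bf 1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title{Generalized Hermite process: perfect memory for generic kernels and estimation of the tempering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the information contained in a short piece of the path of a generalized Hermite process of order $k\ge2$, with or without tempering. For a Baire generic kernel, and for an explicit class of mixtures of product kernels, the increments on any interval $(a,b)$ determine the driving noise on all of $(-\infty,b)$, up to one global sign when $k$ is even. Such a process is not strongly mixing in continuous time, however strong the tempering. The classical Hermite kernel is an exception. As an application, for generic kernels and for nonnegative mixtures, different tempering parameters give singular laws on every interval. For the Hermite kernel with known order and Hurst index $H$, and a tempering parameter in a compact subinterval of $(0,\infty)$, the minimax rate of estimation from $n$ equally spaced observations on $[0,1]$ is $n^{2(1-H)/k-1/2}$.
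\end{abstract}

{\bf 2020 AMS Classification Numbers:} 60G18, 60G25, 60G30, 60H07, 62M09.
\vskip0.2cm
{\bf Key Words and Phrases}: Generalized Hermite process; Tempering; Wiener chaos; Germ $\sigma$-field; Prediction; Minimax rate.

\section{Introduction}

Hermite processes are the basic self-similar processes with stationary increments in a Wiener chaos, the case of order one being fractional Brownian motion (fBm). Bai and Taqqu \cite{BT}, following Mori and Oodaira \cite{MO}, replaced the product of equal powers in their kernel by a general homogeneous function $g$. Araya \cite{A} added an exponential factor and obtained the tempered generalized Hermite process
\begin{equation}\label{Z}
Z^\lambda(t)=\int_{\R^k}'\int_0^t g(s-x_1,\dots,s-x_k)\prod_{i=1}^k e^{-\lambda(s-x_i)}1_{\{s>x_i\}}\,ds\,W(dx_1)\cdots W(dx_k).
\end{equation}
For the Hermite kernel this is the process of Sabzikar \cite{S}.

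The purpose of tempering, already for fBm \cite{MS}, is to keep the local behavior of a long memory model while making it forget its remote past. The long time behavior of the covariance of $Z^\lambda$ is left open in \cite{A}. It is the expected one: the decay is exponential, see \eqref{cov} below. Nevertheless, we show in this work that for most kernels of order $k\ge2$ the process forgets nothing.

We say that $Z^\lambda$ has \emph{perfect memory} if its increments on any interval $(a,b)$ determine the noise $dW$ on $(-\infty,b)$, up to one global sign when $k$ is even. We prove that this holds, for all $\lambda\ge0$ at once, on a dense $G_\delta$ subset of the Banach space of all generalized Hermite kernels (Theorem \ref{generic}). We also prove it for explicit kernels, the mixtures of products of powers of Definition \ref{mix}, provided that they involve at least two exponents ($k$ odd) or infinitely many ($k$ even). This is Theorem \ref{explicit}. For all these processes strong mixing and the zero--one laws at $0^+$ and $+\infty$ fail. Moreover, the optimal nonlinear predictor is explicit and does not depend on the length of the observed window, in contrast with fBm \cite{GN}. Mixtures of even order with finitely many exponents, other than the Hermite kernel, are not settled here.

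The same method shows that the tempering can be read from a short path. For generic kernels, and for mixtures with $g(1,\dots,1)\ne0$, different values of $\lambda$ give singular laws on every interval (Theorem \ref{singular}). For the Hermite kernel with known $H$ and $k\ge2$, we find the minimax rate of estimation of $\lambda$ over compact subintervals of $(0,\infty)$ (Theorem \ref{rate}). In Gaussian Mat\'ern models the corresponding parameter has no consistent estimator on a bounded interval \cite{Zh}.

The closest earlier results concern quadratic variations. Tudor and Viens \cite{TV} and Chronopoulou, Tudor and Viens \cite{CTV} found that the renormalized quadratic variation of a Hermite process converges in $L^2$ to a Rosenblatt variable built on the same noise. Assaad \cite{As} proved this reproduction property for rough filtered processes with product kernels. These limits are the leading random term of the expansion in Section 3; we extract the further terms and iterate. \v{C}oupek, K\v{r}\'{\i}\v{z} and Maslowski \cite{CKM} proved that different drifts give singular laws for equations driven by the Rosenblatt process. This is related to our application for $k=2$, where tempering acts locally as a drift. Strong mixing is known to fail for some short memory sequences, because of discrete innovations \cite{An} or because a polynomial of the sequence has long memory \cite{BT2}. The mechanism here is different. We borrow two classical ideas: the change of Wick ordering under a change of mass \cite{Si}, and unique continuation for fractional operators \cite{R,GSU}.

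Section 2 introduces the kernels and the Wick polynomials. Section 3 studies covariations at small scales. The past is recovered in Section 4, and the Hermite kernel is treated in Section 5. Section 6 contains the statistical application. The facts from Malliavin calculus that we use are listed in Section 7.

\section{Preliminaries}

We fix $k\ge2$ and $H\in(1/2,1)$, and we put $w=1-H$ and $\one=(1,\dots,1)$. We write $I_r$ for the multiple integral of order $r$ with respect to a two-sided Brownian motion $W$. All $\sigma$-fields are completed.

\subsection{Generalized kernels}

\begin{definition}
$\G$ is the space of symmetric measurable functions $g$ on $\R_+^k$, modulo null sets and extended by zero, such that
\begin{itemize}
\item[(H1)] $g(c\bx)=c^{-k/2-w}g(\bx)$ for all $c>0$;
\item[(H2)] $\|g\|^2:=\int_{\R_+^k}|g(\bx)g(\one+\bx)|\,d\bx<\infty$.
\end{itemize}
\end{definition}

These are the kernels of \cite[Definition 3.2]{BT}, symmetrized, together with zero. For $g\in\G$, formula \eqref{Z} makes sense for all $\lambda\ge0$ and $t\in\R$. The isometry and (H1) give $E[Z^\lambda(t)Z^\lambda(t')]=\int_0^t\int_0^{t'}R(s-s')\,ds'ds$, where
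\begin{equation}\label{cov}
\begin{gathered}
R(u)=k!\,e^{-k\lambda|u|}\int_{\R_+^k}g(\bx)g(|u|\one+\bx)e^{-2\lambda\langle\bx,\one\rangle}d\bx,\\
|R(u)|\le k!\,\|g\|^2|u|^{2H-2}e^{-k\lambda|u|}.
\end{gathered}
\end{equation}
By this bound and dominated convergence, $(g,\lambda)\mapsto Z^\lambda(t)\in L^2(\Omega)$ is continuous. For an interval $U$ we put $\F_U=\sigma(Z^\lambda(t)-Z^\lambda(s):s,t\in U)$.

\begin{definition}\label{mix}
Let $\nu\neq0$ be a finite signed measure, invariant under permutations, with compact support in $\{\bh\in(0,\infty)^k:h_1+\dots+h_k=w\}$. Let $\Sigma$ be the projection of its support on the first coordinate, and let $h_*=\min\Sigma$. Assume that
\begin{itemize}
\item[(H3)] $\nu\ge0$, or $|\nu|(\{h_1=h_*\})>0$.
\end{itemize}
Then $g(\bx)=\int\prod_{i=1}^kx_i^{-1/2-h_i}\,\nu(d\bh)$ is called a \emph{mixture kernel}, with set of exponents $\Sigma$.
\end{definition}

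Mixture kernels belong to $\G$, and $h_*\le w/k<1/4$. Condition (H3) holds whenever $\nu$ has finite support. The set $\Sigma$ is a single point exactly for the multiples of the Hermite kernel $g_0(\bx)=\prod_i x_i^{-1/2-w/k}$. An example with $k=2$ and $\Sigma$ an interval is
\begin{equation}\label{example}
g(x_1,x_2)=(x_1x_2)^{H/2-1}\,\frac{\sinh(\delta\log(x_1/x_2))}{\delta\log(x_1/x_2)},\qquad 0<\delta<w/2 .
\end{equation}

\begin{lemma}\label{dense}
$(\G,\|\cdot\|)$ is a Banach space. The mixture kernels with $\Sigma$ infinite and $g(\one)\ne0$ are dense in it.
\end{lemma}
\begin{proof}
We first drop the symmetry requirement. The computation giving \eqref{cov} shows that
$$\|g\|^2=H(2H-1)\Big\|\int_0^1|g|(s\one-\cdot)\,ds\Big\|_{L^2(\R^k)}^2 .$$
So $\|\cdot\|$ is a norm, monotone in $|g|$, for which the monotone and dominated convergence theorems hold. Hence absolutely convergent series converge, and the space is complete.

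Every kernel has the form $g_0\,u(z)$, where $z=(\log(x_i/x_k))_{i<k}$. Let $\ell$ be a continuous linear functional that vanishes on the product kernels $\prod_ix_i^{-1/2-h_i}$. By dominated convergence, $m(A)=\ell(g_01_A(z))$ is a finite signed measure on $\R^{k-1}$. Moreover $\ell(g_0u(z))=\int u\,dm$, with absolute convergence, whenever $\|g_0u(z)\|<\infty$. For small $\zeta\in\R^{k-1}$, the kernel $g_0e^{\langle\zeta,z\rangle}$ is a product kernel. So the Laplace transform of $m$ vanishes near $0$, and $\ell=0$. Thus the product kernels span a dense subspace. Since symmetrization is a contraction, the mixtures with finitely supported $\nu$ are dense in $\G$.

Given such a $\nu$, choose a measure $\nu'\ge0$ as in Definition \ref{mix} with infinitely many exponents, whose least exponent is smaller than that of $\nu$ and is attained at an atom. For all small $\delta>0$, the measure $\nu+\delta\nu'$ satisfies (H3), has infinitely many exponents and has nonzero total mass $g(\one)$.
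\end{proof}

\subsection{Wick polynomials}

For $h,h'\in(0,1/2)$ and $s\in(0,1)$, put $e_h(x)=x^{-1/2-h}e^{-\lambda x}1_{\{x>0\}}$ and
$$C^\lambda_{h,h'}(u)=\int_\R e_h(u+x)e_{h'}(x)\,dx,\qquad \kappa_\lambda(s)=\int_0^\infty\frac{1-e^{-2\lambda x}}{x^{1+s}}\,dx=\frac{\Gamma(1-s)}{s}(2\lambda)^s .$$
The constants below are uniform for bounded $\lambda$ and for exponents in compact subsets of $(0,1/2)$.

\begin{lemma}\label{Clemma}
Let $s=h+h'$ and $u\ne0$. On each half-line, $C^0_{h,h'}(u)$ is a positive multiple of $|u|^{-s}$. Moreover $0<C^\lambda_{h,h'}\le C^0_{h,h'}$, and
$$|\partial_uC^\lambda_{h,h'}(u)|\le C|u|^{-1-s},\qquad |C^\lambda_{h,h'}(u)+\kappa_\lambda(s)-C^0_{h,h'}(u)|\le C\lambda|u|^{1-s}.$$
\end{lemma}
\begin{proof}
We may take $u>0$. The first assertions follow by scaling and positivity. The derivative bound follows from $|e_h'(u+x)|\le Cu^{-1}(u+x)^{-1/2-h}$. Next,
$$e^{\lambda u}C^\lambda_{h,h'}(u)+\kappa_\lambda(s)-C^0_{h,h'}(u)=\int_0^\infty\big[x^{-1/2-h}-(u+x)^{-1/2-h}\big]x^{-1/2-h'}(1-e^{-2\lambda x})\,dx .$$
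Since $1-e^{-2\lambda x}\le2\lambda x$, this lies between $0$ and $C\lambda u^{1-s}$. Finally $e^{\lambda u}C^\lambda\le C^0$, so $(e^{\lambda u}-1)C^\lambda\le\lambda uC^0$.
\end{proof}

\begin{lemma}\label{far}
Let $r\ge1$ and $\rho=h_1+\dots+h_r$. Let $m$ be a signed measure on $[0,\ep]^r$ with total mass $\bar m$ and finite total variation $\|m\|$. Put
\begin{equation}\label{Aform}
A(t)=I_r\Big(\bx\mapsto\int\prod_{i=1}^re_{h_i}(t+s_i-x_i)\,m(d{\bf s})\Big),
\end{equation}
and assume that this kernel is square integrable when $m$ is replaced by $|m|$. Then, for $|t-t'|\ge2\ep$,
$$|E[A(t)A(t')]|\le C|t-t'|^{-2\rho}\Big(\bar m^2+\|m\|^2\frac{\ep}{|t-t'|}\Big).$$
\end{lemma}
\begin{proof}
The covariance is the sum, over permutations $\tau$, of
$$\iint\prod_iC^\lambda_{h_i,h_{\tau(i)}}(t-t'+s_i-s'_{\tau(i)})\,m(d{\bf s})m(d{\bf s}').$$
By Lemma \ref{Clemma}, the integrand is $O(|t-t'|^{-2\rho})$ at ${\bf s}={\bf s}'=0$, and it differs from that value by $O(\ep|t-t'|^{-1-2\rho})$.
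\end{proof}

Fix a mixture kernel, and introduce commuting variables $y_h$, $h\in[h_*,1/2)$. We write $y_*=y_{h_*}$. The monomial $y_\bh=y_{h_1}\cdots y_{h_r}$ has \emph{weight} $h_1+\dots+h_r$. A \emph{polynomial} is a finite sum $Q=\sum_r\int y_\bh\,Q_r(d\bh)$, where $Q_r$ is a symmetric finite signed measure with compact support in $[h_*,1/2)^r$. Its weight $\rho(Q)$ is the largest weight in these supports. For a bounded Borel function $u$, let $\partial_u$ be the derivation with $\partial_uy_h=u(h)$. We write $\partial_*$ when $u=1_{\{h_*\}}$.

For a monomial of weight $\rho<1/2$ and a bounded function $f$ with compact support, put
$$N_{y_\bh}(f)=I_r\Big(\bx\mapsto\int f(s)\prod_{i=1}^re_{h_i}(s-x_i)\,ds\Big),\qquad N_1(f)=\int f .$$
By Lemma \ref{Clemma},
\begin{equation}\label{norm}
E[N_{y_\bh}(f)^2]\le C\iint|f(s)f(s')|\,|s-s'|^{-2\rho}\,ds\,ds'.
\end{equation}
By dominated convergence, $N_{y_\bh}(f)\in L^2(\Omega)$ is analytic in $\bh$ on the set where $h_i>0$ and $\sum h_i<1/2$. We define $N_Q$ by integration whenever $\rho(Q)<1/2$. In particular
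$$Z^\lambda(t)-Z^\lambda(s)=N_P(1_{[s,t]}),\qquad P=\int y_\bh\,\nu(d\bh).$$

Let $L$ be the linear operator with $Ly_\bh=\sum_{i<j}\kappa_\lambda(h_i+h_j)\prod_{l\ne i,j}y_{h_l}$. We put
$$X_Q=N_{e^{-L}Q},\qquad \tilde P=e^LP,\qquad\mbox{so that}\quad N_P=X_{\tilde P}.$$
The reason for this change of Wick ordering is that the small scale expansion of the fields $X_Q$ has coefficients that do not depend on $\lambda$.

\section{The process: covariations at small scales}

A \emph{matching} $\pi$ of $y_\bh$ and $y_{\bh'}$ is a set, possibly empty, of disjoint pairs, each formed by one factor of $y_\bh$ and one of $y_{\bh'}$. Let $\sigma(\pi)$ be the sum of the exponents of the matched factors, and let $y_\pi$ be the product of the unmatched factors. Put
$$c_\pi=\int_0^1\!\!\int_0^1\prod_{(i,j)\in\pi}C^0_{h_i,h_j'}(s-s')\,ds\,ds'>0,\qquad \chi_{\ep,t}=\ep^{-1}1_{[t,t+\ep]} .$$

\begin{lemma}\label{expansion}
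Let $v_1,v_2<1/2$, $v=v_1+v_2$, $0<\theta<1/2$ and $\varphi\in C_c^\infty(\R)$. As $\ep\to0$,
$$\int\varphi(t)X_{y_\bh}(\chi_{\ep,t})X_{y_{\bh'}}(\chi_{\ep,t})\,dt=\sum_{\pi:\,\sigma(\pi)>v-\theta}\ep^{-\sigma(\pi)}c_\pi X_{y_\pi}(\varphi)+O(\ep^{\theta-v})$$
in $L^2(\Omega)$, uniformly over monomials of weights at most $v_1$ and $v_2$ respectively.
\end{lemma}
\begin{proof}
We first treat the fields $N$. The product formula gives $N_{y_\bh}(\chi_{\ep,t})N_{y_{\bh'}}(\chi_{\ep,t})=\sum_\pi A_\pi(t)$, and $\|A_\pi(t)\|_2\le C\ep^{-v}$ by \eqref{norm}. Each $A_\pi$ has the form \eqref{Aform}, with the exponents of $y_\pi$ and a positive measure of mass
$$\bar m_\pi=\int_0^1\!\!\int_0^1\prod_{(i,j)\in\pi}C^\lambda_{h_i,h_j'}(\ep(s-s'))\,ds\,ds'\le C\ep^{-\sigma(\pi)}.$$
If $y_\pi=1$, then $A_\pi=\bar m_\pi$. Let $\rho$ be the weight of $y_\pi$, so that $\rho+\sigma(\pi)\le v$.

If $\rho>\theta$, put $A=A_\pi$. If $\rho\le\theta$, put $A(t)=A_\pi(t)-\bar m_\pi N_{y_\pi}(\chi_{\ep,t})$; this is zero or has the form \eqref{Aform} with total mass zero. In both cases
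$$|E[A(t)A(t')]|\le C\ep^{-2v}\big(\ep/|t-t'|\big)^{2\theta},$$
by Lemma \ref{far} when $|t-t'|\ge2\ep$ and by the Cauchy--Schwarz inequality otherwise. Hence $\int\varphi A=O(\ep^{\theta-v})$. For $\rho\le\theta$ we also have $\int\varphi(t)N_{y_\pi}(\chi_{\ep,t})\,dt=N_{y_\pi}(\varphi)+O(\ep)$, by \eqref{norm}.

For a function $c(h,h')$, define a bilinear product by $y_\bh\star_cy_{\bh'}=\sum_\pi\prod_{(i,j)\in\pi}c(h_i,h_j')\,y_\pi$. Let $\Pi$ delete the monomials of weight larger than $\theta$. We have proved that, when $\rho(Q)\le v_1$ and $\rho(Q')\le v_2$,
\begin{equation}\label{Nexp}
\int\varphi(t)N_Q(\chi_{\ep,t})N_{Q'}(\chi_{\ep,t})\,dt=N_{\Pi S}(\varphi)+O(\ep^{\theta-v}),\quad S=\int_0^1\!\!\int_0^1Q\star_{C^\lambda(\ep(s-s'))}Q'\,ds\,ds'.
\end{equation}

A pair that $L$ removes from a product lies in the first factor, in the second factor, or has one element in each. These three operations commute with each other and with the contractions defining $\star_c$. Therefore, with $\kappa(h,h')=\kappa_\lambda(h+h')$,
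\begin{equation}\label{reorder}
(e^{-L}Q)\star_c(e^{-L}Q')=e^{-L}(Q\star_{c+\kappa}Q').
\end{equation}
Apply \eqref{Nexp} to $e^{-L}y_\bh$ and $e^{-L}y_{\bh'}$. By \eqref{reorder} and the last bound of Lemma \ref{Clemma},
$$S=\sum_\pi\ep^{-\sigma(\pi)}\big(c_\pi+O(\ep)\big)e^{-L}y_\pi .$$
The terms with $\sigma(\pi)\le v-\theta$, and all the terms $O(\ep)$, contribute $O(\ep^{\theta-v})$ to $N_{\Pi S}(\varphi)$. In the remaining terms $y_\pi$ has weight less than $\theta$, so $\Pi$ deletes nothing.
\end{proof}

Now fix $U=(a,b)$. Let $\K$ be the linear space of polynomials $Q$ with $\rho(Q)<1/2$ such that $X_Q(\varphi)$ is $\F_U$-measurable for all $\varphi\in C_c^\infty(U)$. By \eqref{norm}, the same then holds for all bounded $\varphi$ with compact support in $U$. Clearly $\tilde P\in\K$. For a bounded Borel function $u$ on $\R$, let $B_u$ be the bilinear map on polynomials given by
$$B_u(y_\bh,y_{\bh'})=\sum_\pi u(\sigma(\pi))\,c_\pi\,y_\pi .$$

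\begin{prop}\label{rule}
Let $Q,Q'\in\K$. If $u$ vanishes on $(-\infty,\sigma_0]$ for some $\sigma_0>\rho(Q)+\rho(Q')-1/2$, then $B_u(Q,Q')\in\K$.
\end{prop}
\begin{proof}
Put $v=\rho(Q)+\rho(Q')$ and choose $\theta\in(0,1/2)$ with $v-\theta\le\sigma_0$. Let $\varphi\in C_c^\infty(U)$, and let $\Xi\in L^2(\Omega)$ be orthogonal to $L^2(\F_U)$. The formula
$$m(A)=E\big[\Xi\,X_{B_{1_A}(Q,Q')}(\varphi)\big]$$
defines a finite signed measure on $(v-\theta,v]$. For small $\ep$, the variable $\int\varphi(t)X_Q(\chi_{\ep,t})X_{Q'}(\chi_{\ep,t})\,dt$ is $\F_U$-measurable. Integrating Lemma \ref{expansion} against the measures defining $Q$ and $Q'$, we get $\int\ep^{-\sigma}m(d\sigma)=O(\ep^{\theta-v})$.

Thus the entire function $\Phi(z)=\int e^{z(\sigma-v+\theta)}m(d\sigma)$ is bounded on the positive real axis. It has exponential type and is bounded for $\mathrm{Re}\,z\le0$. By the Phragm\'en--Lindel\"of principle in the two remaining quadrants, $\Phi$ is bounded, hence constant. It tends to $0$ as $z\to-\infty$, so $\Phi=0$ and $m=0$. Therefore $X_{B_u(Q,Q')}(\varphi)$ is orthogonal to every such $\Xi$.
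\end{proof}

\begin{prop}\label{algebra}
For every mixture kernel the following statements hold.
\begin{enumerate}
\item[(i)] $y_*^2\in\K$.
\item[(ii)] $\K$ is stable under $\partial_*^2$ and under all the operators $y_*^j\partial_{u_1}\cdots\partial_{u_j}$.
\item[(iii)] $y_*^k\in\K$, and $y_*y_h\in\K$ for all $h\in\Sigma$. If $k$ is odd, then $y_h\in\K$ for all $h\in\Sigma$.
\item[(iv)] If $y_*y_h\in\K$, $Q\in\K$ and $\rho(Q)+h-h_*<1/2$, then $y_h\partial_*Q\in\K$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) Let $0\le\delta<\min(2h_*,1/2-2h_*)$, and let $u$ be the indicator of $[2w-2h_*-\delta,\,2w-2h_*]$. Then $B_u(\tilde P,\tilde P)\in\K$. The monomials of $\tilde P-P$ have degree at most $k-2$ and weight at most $w-2h_*$. So a matching with at most $k-2$ pairs has $\sigma\le2w-4h_*$, while one with $k$ pairs has $\sigma=2w$. Only the matchings with $k-1$ pairs between monomials of $P$ contribute. Hence
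$$B_u(\tilde P,\tilde P)=\int_{\{h+h'\le2h_*+\delta\}}y_hy_{h'}\,M(dh,dh')$$
for a finite signed measure $M$.

If $\nu\ge0$, then $M\ge0$, and $M$ charges this set for every $\delta>0$. We divide by its mass and let $\delta\to0$, which gives $y_*^2\in\K$.

Otherwise $\partial_*P\ne0$ by (H3), and we take $\delta=0$. We obtain $cy_*^2$, where $c$ is the variance of $N_{\partial_*P}(1_{[0,1]})$ computed with $\lambda=0$. This variable is $I_{k-1}(\int_0^1g_1(s\one-\cdot)ds)$, where $g_1$ is symmetric and homogeneous, and $g_1\ne0$ by uniqueness of Laplace transforms. If $c=0$, homogeneity gives $\int_0^tg_1(s\one-\cdot)ds=0$ for all $t>0$, and so $g_1=0$. Thus $c>0$.

(ii) Let $Q\in\K$ and let $u$ vanish on $(-\infty,2h_*)$. By (i) and Proposition \ref{rule}, $\K$ contains
$$B_u(y_*^2,Q)=y_*\partial_{\bar u}Q+T_uQ,\qquad \bar u(h)=2u(h_*+h)\int_0^1\!\!\int_0^1C^0_{h_*,h}(s-s')\,ds\,ds'.$$
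Here $T_uQ$ collects the matchings with two pairs. These remove two factors from $Q$ and have $\sigma\ge4h_*$.

The choice $u=1_{\{2h_*\}}$ shows that $\K$ is stable under $y_*\partial_*$. This operator multiplies a monomial by its degree in $y_*$. So the parts of $Q$ of fixed degree in $y_*$ belong to $\K$, and we may assume that $Q$ has degree exactly $j$ in $y_*$. If $u(2h_*)=0$, then $y_*\partial_{\bar u}Q$ has degree $j+1$ in $y_*$, and $T_uQ$ has degree at most $j$. So both belong to $\K$.

On the compact range of exponents of $Q$, the function $\bar u$ is an arbitrary bounded function. Hence $\K$ is stable under every $y_*\partial_u$. For $u=1_{\{4h_*\}}$, the operator $T_u$ is a positive multiple of $\partial_*^2$. The remaining operators are obtained by induction from
$$y_*^{j+1}\partial_uS=y_*\partial_u(y_*^jS)-j\,u(h_*)\,y_*^jS .$$

(iii) We apply $y_*^{k-1}\partial_{u_1}\cdots\partial_{u_{k-1}}$ to $\tilde P$. It annihilates $\tilde P-P$, and so
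$$\int u(\bh)\,y_*^{k-1}y_{h_k}\,\nu(d\bh)\in\K\qquad\mbox{for }u(\bh)=u_1(h_1)\cdots u_{k-1}(h_{k-1}).$$
On the support of $\nu$, the coordinate $h_k$ is a function of the others. So these products span a dense subspace of $L^1(|\nu|)$, and the conclusion holds for all $u\in L^1(|\nu|)$. Choosing $u$ so that $u\nu$ is a probability measure that concentrates at a point of the support, we get $y_*^{k-1}y_h\in\K$ for every $h\in\Sigma$. In particular $y_*^k\in\K$.

Repeated use of $\partial_*^2$ now gives $y_*y_h$ when $k$ is even, and $y_h$ when $k$ is odd. In the odd case we also get $y_*y_h=B_{1_{\{0\}}}(y_*,y_h)\in\K$, because $h_*+h<1/2$.

(iv) For $u=1_{\{2h_*\}}$, the polynomial $B_u(y_*y_h,Q)$ is a positive multiple of $y_h\partial_*Q$. The assumption on the weights is the one required by Proposition \ref{rule}.
\end{proof}

\section{The process: recovery of the past}

For odd $k$, let $\W_b$ be generated by $I_1(f)$, $f\in L^2(-\infty,b)$. For even $k$, let $\W_b$ be generated by $I_2(f)$, $f\in L^2((-\infty,b)^2)$, or equivalently by the products $I_1(f)I_1(f')$. This second $\sigma$-field describes the noise on $(-\infty,b)$ up to one global sign. An even polynomial is a polynomial in products of pairs, so $\F_{(-\infty,b)}\subset\W_b$ in both cases.

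\begin{definition}
The process $Z^\lambda$ has \emph{perfect memory} if $\F_{(a,b)}=\W_b$ for all $a<b$.
\end{definition}

\begin{lemma}\label{odd}
Let $0<h<h'<1/2$. The variables $N_{y_h}(\varphi)$ and $N_{y_{h'}}(\varphi)$, $\varphi\in C_c^\infty(a,b)$, span a dense subspace of $\{I_1(f):f\in L^2(-\infty,b)\}$.
\end{lemma}
\begin{proof}
Write $J^dF(t)=\Gamma(d)^{-1}\int_{-\infty}^t(t-x)^{d-1}F(x)\,dx$. Let $I_1(f)$ be orthogonal to all these variables, and put $F(x)=e^{\lambda x}f(x)\in L^2(-\infty,b)$. Then $J^{1/2-h}F$ and $G=J^{1/2-h'}F$ vanish a.e. on $(a,b)$. By the Hardy--Littlewood theorem, $G\in L^{1/h'}$. With $\delta=h'-h$ we have $J^\delta G=J^{1/2-h}F$. Hence
$$\int_{-\infty}^a(t-x)^{\delta-1}G(x)\,dx=0,\qquad a<t<b .$$
The integral converges absolutely by H\"older's inequality, since $\delta<h'$.

We differentiate repeatedly at a fixed $t$. This shows that the image of the finite measure $(t-x)^{\delta-1}G(x)1_{\{x<a\}}dx$ under $x\mapsto1/(t-x)$ has all its moments equal to zero. It has bounded support, so it vanishes. Thus $G=0$ on $(-\infty,b)$. Marchaud's inversion formula \cite[Theorem 6.1]{SKM} gives $F(t)$, up to a constant, as the $L^2$ limit of $\int_\ep^\infty(G(t)-G(t-s))s^{h'-3/2}ds$. Therefore $F=0$.
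\end{proof}

\begin{lemma}\label{even}
The variables $N_{y_hy_{h'}}(\varphi)$, with $h,h'\in(h_*,1/4)$ and $\varphi\in C_c^\infty(a,b)$, span a dense subspace of $\{I_2(f):f\in L^2((-\infty,b)^2)\}$.
\end{lemma}
\begin{proof}
Let $f$ be symmetric, with $I_2(f)$ orthogonal to all these variables. Put $f_\varphi(\bx)=\int\varphi(s)f(s\one-\bx)\,ds$. Then
$$\int_{\R_+^2}x_1^{-1/2-h}x_2^{-1/2-h'}e^{-\lambda(x_1+x_2)}f_\varphi(\bx)\,d\bx=0 .$$
The integral converges absolutely, by the Cauchy--Schwarz inequality and \eqref{norm} applied to $|\varphi|$. This Mellin transform vanishes on an open set of $(h,h')$, so $f_\varphi=0$ a.e. on $\R_+^2$. Letting $\varphi$ approach the Dirac mass at $t\in(a,b)$, we find $f=0$ on $(-\infty,t)^2$. We then let $t\to b$.
\end{proof}

\begin{theorem}\label{explicit}
Let $g$ be a mixture kernel in the sense of Definition \ref{mix}. Assume that $k$ is odd and $\Sigma$ has at least two points, or that $k$ is even and $\Sigma$ is infinite. Then $Z^\lambda$ has perfect memory for every $\lambda\ge0$.
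\end{theorem}
\begin{proof}
In degree at most two, $X_Q(\varphi)$ and $N_Q(\varphi)$ differ by a constant. For odd $k$, the result follows from Proposition \ref{algebra}(iii) and Lemma \ref{odd}.

Let $k$ be even and $\varphi\in C_c^\infty(a,b)$. The projection of $N_{y_*y_h}(\varphi)$ on the orthogonal complement of $L^2(\F_{(a,b)})$ is analytic in $h\in(0,1/2-h_*)$. By Proposition \ref{algebra}(iii) it vanishes on $\Sigma$, which is an infinite compact subset of this interval. So it vanishes identically, and $y_*y_h\in\K$ for all $h\in[h_*,1/2-h_*)$. By Proposition \ref{algebra}(iv), $y_hy_{h'}=y_h\partial_*(y_*y_{h'})\in\K$ for all $h,h'\in(h_*,1/4)$. Lemma \ref{even} concludes the proof.
\end{proof}

\begin{theorem}\label{generic}
Let $k\ge2$ and $H\in(1/2,1)$. The kernels $g\in\G$ for which $Z^\lambda$ has perfect memory for every $\lambda\ge0$ form a dense $G_\delta$ subset of $\G$.
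\end{theorem}
\begin{proof}
The set is dense by Lemma \ref{dense} and Theorem \ref{explicit}. Since $\W_b$ is generated by the $\W_{b'}$ with $b'<b$, it is enough to test perfect memory on intervals with rational endpoints. Fix such an interval, and let $\xi$ belong to a countable dense subset of $L^2(\W_b)$. The distance from $\xi$ to $L^2(\F_{(a,b)})$ is
$$\mathcal E(g,\lambda)=\inf\big\|\xi-\Phi\big(Z^\lambda(t_1)-Z^\lambda(t_0),\dots,Z^\lambda(t_p)-Z^\lambda(t_0)\big)\big\|_2,$$
where the infimum is over $p$, over $t_i\in(a,b)$ and over bounded Lipschitz functions $\Phi$. As an infimum of continuous functions, $\mathcal E$ is upper semicontinuous. By compactness of $[0,n]$, the set
$$\{g:\mathcal E(g,\lambda)<1/n\ \mbox{ for all }\lambda\in[0,n]\}$$
is open. The set in the statement is the intersection of these sets over $n,a,b$ and $\xi$.
\end{proof}

\begin{corollary}
Assume that $Z^\lambda$ has perfect memory.
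\begin{enumerate}
\item[(i)] $\bigcap_{\ep>0}\F_{(0,\ep)}\supset\F_{(-\infty,0)}$ and $\bigcap_T\F_{(T,\infty)}=\F_\R$, whereas $\bigcap_T\F_{(-\infty,T)}$ is trivial.
\item[(ii)] For every $T>0$, the strong mixing coefficient between $\F_{(-\infty,0)}$ and $\F_{(T,\infty)}$ takes its maximal value $1/4$.
\item[(iii)] If $a<b<t$ and $Z^\lambda(t)-Z^\lambda(b)=I_k(f)$, then $E[Z^\lambda(t)-Z^\lambda(b)\mid\F_{(a,b)}]=I_k(f1_{(-\infty,b)^k})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from the definition and from Kolmogorov's zero--one law for $W$. For (ii), take an event of probability $1/2$ in $\W_0$; it belongs to both $\sigma$-fields. In (iii), the right-hand side is the conditional expectation given all the noise before $b$, and it is $\W_b$-measurable.
\end{proof}

\begin{remark}
Theorem \ref{explicit} applies to \eqref{example}, which tends to the Rosenblatt kernel as $\delta\to0$. It does not apply to the non-symmetric Rosenblatt process of \cite{MT}, for which $k=2$ and $\Sigma$ has two points. We do not know whether that process, or the one with kernel $\|\bx\|^{-k/2-w}$, has perfect memory. Note also that the results of this section concern continuous observation, and say nothing about the mixing of increments sampled on a fixed grid.
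\end{remark}

\section{The Hermite case}

Let $g=g_0$, $h=w/k$ and $y=y_h$. We write $H_r(x;v)=e^{-v\partial_x^2/2}x^r$ for the Hermite polynomials with variance $v$.

\begin{lemma}\label{wick}
Let $v_\ep$ be the variance of $N_y(\chi_{\ep,0})$. For $1\le r\le k$ and bounded $f$ with compact support,
$$N_{y^r}(f)=\lim_{\ep\to0}\int f(t)H_r(N_y(\chi_{\ep,t});v_\ep)\,dt\qquad\mbox{in }L^2(\Omega).$$
\end{lemma}
\begin{proof}
The difference $A(t)=H_r(N_y(\chi_{\ep,t});v_\ep)-N_{y^r}(\chi_{\ep,t})$ has the form \eqref{Aform}, with $\bar m=0$ and $\|m\|\le2$. Its norm is $O(\ep^{-rh})$. By Lemma \ref{far}, $E(\int fA)^2=O(\ep^{1-2rh})$. Finally $\int f(t)N_{y^r}(\chi_{\ep,t})\,dt\to N_{y^r}(f)$ by \eqref{norm}.
\end{proof}

\begin{prop}
For the Hermite kernel and every $\lambda\ge0$, the $\sigma$-field $\bigcap_T\F_{(T,\infty)}$ is trivial. In particular, $Z^\lambda$ does not have perfect memory.
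\end{prop}
\begin{proof}
The Gaussian field $N_y$ has an even covariance, so its law is invariant under time reversal. By Lemma \ref{wick}, the same is true of $N_{y^k}$. The tail $\sigma$-field at $-\infty$ is trivial, hence so is the one at $+\infty$.
\end{proof}

\begin{remark}
In odd order this completes the classification of mixture kernels: all of them give perfect memory, except the multiples of the Hermite kernel.
\end{remark}

\section{An application: estimation of the tempering}

\begin{theorem}\label{singular}
Let $k\ge2$, and let $g$ be a mixture kernel with $g(\one)\ne0$. For all $a<b$ and all $0\le\lambda_1<\lambda_2$, the laws of the increments of $Z^{\lambda_1}$ and $Z^{\lambda_2}$ on $(a,b)$ are mutually singular. The same conclusion holds for all $g$ in a dense $G_\delta$ subset of $\G$.
\end{theorem}
\begin{proof}
Let $\lambda$ be uniformly distributed on $\{\lambda_1,\lambda_2\}$ and independent of $W$. We must show that $\lambda$ is $\F_{(a,b)}$-measurable. Define $\K$ as before, but allow the polynomials to depend on $\lambda$. Lemma \ref{expansion} holds conditionally on $\lambda$, and $c_\pi$ and $\sigma(\pi)$ do not depend on $\lambda$. The proofs of Propositions \ref{rule} and \ref{algebra} only form linear combinations whose coefficients are free of $\lambda$. So both propositions remain valid.

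Starting from $y_*^k$ and using Proposition \ref{algebra}(iii) and (iv), we obtain $y_\bh\in\K$ for every $\bh$ in the support of $\nu$. Hence $P\in\K$, and $\tilde P-P=LP+\frac12L^2P+\dots\in\K$. Apply $y_*^{k-2}\partial_u^{k-2}$ with $u(h)=e^{zh}$. After division by a nonrandom constant, we get
$$c(z,\lambda)\,y_*^{k-2}\in\K,\qquad c(z,\lambda)=\int e^{-zs}\kappa_\lambda(s)\,\bar\nu(ds),$$
where $\bar\nu$ is the image of $\nu$ under $\bh\mapsto h_1+h_2$. We also have $y_*^{k-2}\in\K$, by applying $\partial_*^2$ to $y_*^k$. For a nonzero $\varphi\ge0$, the variable $X_{y_*^{k-2}}(\varphi)$ is a.s. nonzero (see Section 7). Taking a quotient, we see that $c(z,\lambda)$ is $\F_{(a,b)}$-measurable.

The measure $\bar\nu$ has total mass $g(\one)\ne0$, and $\kappa_{\lambda_1}<\kappa_{\lambda_2}$ everywhere. So $c(z,\lambda_1)\ne c(z,\lambda_2)$ for some $z$. This proves the first assertion.

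The total variation distance between the two laws is a supremum of differences of expectations of bounded Lipschitz functions of finitely many increments. So it is lower semicontinuous in $(g,\lambda_1,\lambda_2)$. Consider the kernels for which it exceeds $1-1/n$ whenever $\lambda_1,\lambda_2\in[0,n]$ and $\lambda_2-\lambda_1\ge1/n$. They form an open set, which is dense by Lemma \ref{dense}. We intersect over $n$ and over rational $a<b$.
\end{proof}

We now take the Hermite kernel, with $h=(1-H)/k<1/4$ as in Section 5, and we observe $Z^\lambda(i/n)$, $1\le i\le n$. The parameter lies in $[\lambda_1,\lambda_2]$, where $0<\lambda_1<\lambda_2$. By the scaling property \cite[Lemma 1]{A}, the normalized increments $n^H(Z^\lambda(i/n)-Z^\lambda((i-1)/n))$ have the joint law of
$$\xi_i=N_{y^k}(1_{[i-1,i]}),\qquad\mbox{computed with the tempering }\mu=\lambda/n .$$

\begin{prop}\label{upper}
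There is a polynomial $F$ in finitely many variables, say $M$, which depends only on $H$ and $k$, such that
$$\hat\kappa_n=\frac{n^{2h}}{n-M+1}\sum_{j=0}^{n-M}F(\xi_{j+1},\dots,\xi_{j+M})$$
satisfies $E(\hat\kappa_n-\kappa_\lambda(2h))^2\le Cn^{4h-1}$, uniformly in $\lambda\le\lambda_2$ and $n\ge2M$.
\end{prop}
\begin{proof}
Let $\zeta_{r,i}=N_{y^r}(1_{[i-1,i]})$, computed without tempering. For a polynomial $F$ and real variables $y,\kappa$, put
$$\phi_F(y,\kappa)=E\,F(\xi_1',\xi_2',\dots),\qquad \xi_i'=\sum_{r=0}^k\binom kr H_{k-r}(y;-\kappa)\,\zeta_{r,i}.$$
For $F=\xi_{i_1}\cdots\xi_{i_p}$, the product formula gives
\begin{equation}\label{phi}
\phi_F=\int_{\prod_l[i_l-1,i_l]}\exp\Big(\sum_{l<l'}C^0_{h,h}(s_l-s_{l'})\,\partial_{x_l}\partial_{x_{l'}}\Big)\prod_{l=1}^pe^{\kappa\partial_{x_l}^2/2}x_l^k\,\Big|_{x_1=\dots=x_p=y}\,d{\bf s}.
\end{equation}
Each product of covariances that appears here is integrable. Indeed, its integral is one of the positive terms in a moment $E\prod_l\zeta_{r_l,i_l}$ with $r_l\le k$.

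\emph{Choice of $F$.} Give $y$ the degree $1$ and $\kappa$ the degree $2$, and let $r_0=\lfloor1/(2h)\rfloor\ge2$. Let $\mathcal A$ be the finite dimensional algebra $\R[y^2,\kappa]$ modulo the terms of degree larger than $r_0$. If $F$ is even, then $\phi_F$ is even in $y$. The classes of these $\phi_F$ form a linear subspace $\mathcal R\subset\mathcal A$ that contains $1$.

If $F'$ is translated by $j$ steps, then $\phi_{FF'}\to\phi_F\phi_{F'}$ as $j\to\infty$, by \eqref{phi}. Since $\mathcal R$ is closed, it is a subalgebra. Up to terms of degree at least $4$,
$$\phi_{\xi_1^2}=c+k^2E[\zeta_{k-1,1}^2]\,y^2,\qquad \phi_{\xi_1^4}=c'+c''y^2+4\binom k2E[\zeta_{k,1}^3\zeta_{k-2,1}]\,\kappa .$$
The last expectation is positive, because all diagrams contribute positively and there is at least one: join the vertices $3$ and $4$ by $k-2$ edges, the vertices $1$ and $2$ by $k-1$ edges, and the vertex $3$ to each of $1$ and $2$ by one edge.

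So $\mathcal R$ contains $y^2$ and $\kappa$ up to terms of higher degree. By multiplication, it contains every monomial up to terms of higher degree. By descending induction on the degree, $\mathcal R=\mathcal A$. We fix $F$ such that $\phi_F-\kappa$ has only terms of degree larger than $r_0$.

\emph{Bias and variance.} Now let $\kappa=\kappa_\mu(2h)=n^{-2h}\kappa_\lambda(2h)$. By the product formula,
$$F(\xi_{j+1},\dots,\xi_{j+M})=\gamma_0+\sum_{r\ge1}A_r(j),$$
a finite sum in which $A_r$ has the form \eqref{Aform} with $\ep=M$. The variance of $A_r$ and the total variation of its measure are bounded uniformly in $\mu$. Let $\gamma_r$ be the total mass of this measure.

For a monomial $F$, the polynomial $\sum_r\gamma_ry^r$ is given by \eqref{phi}, with $C^\mu$ in place of $C^0$ and without the operators $e^{\kappa\partial^2/2}$. Identity \eqref{reorder} holds, with the same proof, for $p$ factors. Together with Lemma \ref{Clemma}, it gives, coefficient by coefficient,
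$$\sum_r\gamma_ry^r=e^{-\kappa\partial_y^2/2}\phi_F(y,\kappa)+O(1/n).$$
The operator $e^{-\kappa\partial_y^2/2}$ preserves the degree. With $\delta=(r_0+1)h-1/2\in(0,h]$, we obtain
$$\gamma_0=\kappa+O(n^{-1/2}),\qquad \gamma_r=O(n^{rh-1/2-\delta})\quad(1\le r\le r_0).$$
By Lemma \ref{far}, the average of the $A_r(j)$ has variance at most $Cn^{-1}(1+\gamma_r^2\sum_{j=1}^nj^{-2rh})$. This is $O(1/n)$, by the last display if $r\le r_0$, and because $2rh>1$ if $r>r_0$. Multiplying by $n^{4h}$ gives the result.
\end{proof}

\begin{prop}\label{lower}
There is $c>0$ with the following property. For large $n$, the laws of the observations under $\lambda=\lambda_2$ and under $\lambda'=\lambda_2-cn^{2h-1/2}$ are at total variation distance at most $1/2$.
\end{prop}
\begin{proof}
Put $\delta=\lambda-\lambda'$, $d=1/2-h$ and $Q_v=H_k(y;v)$. If the noise is translated by $\psi\in L^2(\R)$, and $e_h*\psi$ is bounded, then for a polynomial $Q$ in $y$ of degree at most $k$,
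\begin{equation}\label{shift}
N_Q(f)\quad\mbox{becomes}\quad\sum_r\frac1{r!}N_{y^r}\big(f\cdot Q^{(r)}(e_h*\psi)\big).
\end{equation}

\emph{Step 1: reduction to a change of Wick constant.} The field $N_y$ has spectral density $p_\lambda(\omega)=(2\pi)^{-1}\Gamma(d)^2(\lambda^2+\omega^2)^{-d}$, and
$$0\le p_{\lambda'}(\omega)-p_\lambda(\omega)\le C\delta(1+\omega^2)^{-d-1}.$$
Let $G$ be a continuous centered stationary Gaussian process with spectral density $p_{\lambda'}-p_\lambda$, independent of $W$. Its variance $v$ is at most $C\delta$, and $N_y+G$ has the law of the Gaussian field with tempering $\lambda'$. We use Lemma \ref{wick} and the identity
$$H_k(x+x';v'+v)=\sum_r\binom krH_r(x;v')H_{k-r}(x';v).$$
They show that $Z^{\lambda'}$ has the law of $t\mapsto\sum_r\frac1{r!}N_{y^r}(1_{[0,t]}Q_v^{(r)}(G))$.

Take $\eta\in C_c^\infty(\R)$ equal to $1$ on $[0,1]$, and define $\psi$ by $e_h*\psi=\eta G$. Then
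$$E\|\psi\|_2^2\le C\delta\iint(1+\omega^2)^d\,|\hat\eta(\omega-\omega')|^2(1+\omega'^2)^{-d-1}\,d\omega\,d\omega'\le C\delta .$$
We apply \eqref{shift} and the Cameron--Martin theorem conditionally on $G$. It follows that the law of $Z^{\lambda'}$ on $[0,1]$ is within total variation distance $C\sqrt\delta$ of the law of $t\mapsto N_{Q_v}(1_{[0,t]})$, computed with the tempering $\lambda$.

After scaling, it remains to compare the vectors
$$\xi^\tau=\big(N_{Q_\tau}(1_{[i-1,i]})\big)_{i\le n},\qquad\mbox{computed with the tempering }\mu=\lambda/n,$$
at $\tau=0$ and at $\tau=vn^{-2h}\le Cc\,n^{-1/2}$. The constants below are uniform in $i$, $n$ and $\tau\in[0,1]$.

\emph{Step 2: local directions.} Fix nonzero functions $\varphi_l\ge0$ in $C_c^\infty(0,1)$, $1\le l\le9k$, with disjoint supports. Let $\varphi_{il}$ be their translates to $(i-1,i)$, and define $\psi_{il}$ by $e_h*\psi_{il}=\varphi_{il}$. By Plancherel's formula,
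\begin{equation}\label{bessel}
\Big\|\sum t_{il}\psi_{il}\Big\|_2^2\le C\Big\|\sum t_{il}\varphi_{il}\Big\|_{H^1(\R)}^2\le C\sum t_{il}^2 .
\end{equation}
Let $D_{il}$ be the Malliavin derivative in the direction $\psi_{il}$. By \eqref{shift}, $D_{il}\xi_j^\tau=0$ for $j\ne i$, and
$$Y_{il}:=D_{il}\xi_i^\tau=N_{Q_\tau'}(\varphi_{il}).$$
Put $S_i=\sum_lY_{il}^2$. For fixed $i$, write the projection of the noise on the span of the $\psi_{il}$ as $\sum_lT_l\psi_{il}$. The covariance of the Gaussian vector $(T_l)$ is the inverse of the Gram matrix of the $\psi_{il}$. So its density is bounded, by \eqref{bessel}.

Condition on the orthogonal part of the noise. By \eqref{shift}, $Y_{il}$ is then a polynomial in $T_l$ alone, of degree $k-1$, with leading coefficient $k\int\varphi_l^k>0$. The set where this polynomial has modulus at most $\ep$ has length $O(\ep^{1/(k-1)})$. Hence $\mathbb P(S_i\le\ep^2)\le C\ep^9$ for $\ep\le1$, and $ES_i^{-4}\le C$.

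\emph{Step 3: integration by parts.} Put $b_{il}=(\partial_\tau\xi_i^\tau)Y_{il}/S_i$ and $V=\sum b_{il}\psi_{il}$. Then $\langle D\xi_j^\tau,V\rangle=\partial_\tau\xi_j^\tau$ for every $j$. By Step 2 and hypercontractivity, $b_{il}\in\mathbb D^{1,2}$, and $b_{il}$ and $D_{il'}b_{il}$ are bounded in $L^2(\Omega)$. Moreover $D_{jl'}b_{il}=0$ for $j\ne i$. By \eqref{bessel} and \eqref{div},
$$E[(D^*V)^2]=E\|V\|_2^2+\sum_{i,l,l'}E[D_{il'}b_{il}\,D_{il}b_{il'}]\le Cn .$$
Therefore, for $\Phi\in C_b^1(\R^n)$,
$$|\partial_\tau E\Phi(\xi^\tau)|=|E[\Phi(\xi^\tau)D^*V]|\le C\sqrt n\,\|\Phi\|_\infty .$$
The distance between the laws of $\xi^0$ and $\xi^\tau$ is thus at most $C\tau\sqrt n$. With Step 1, the total distance is at most $Cc+C\sqrt\delta$. We choose $c$ small.
\end{proof}

\begin{theorem}\label{rate}
Let $Z^\lambda$ be the process \eqref{Z} with the Hermite kernel $g_0$, where $k\ge2$ and $H\in(1/2,1)$ are known. Let $0<\lambda_1<\lambda_2<\infty$. There are $c,C>0$ such that, for large $n$,
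$$c\,n^{4(1-H)/k-1}\le\inf_{\hat\lambda}\sup_{\lambda\in[\lambda_1,\lambda_2]}E_\lambda(\hat\lambda-\lambda)^2\le C\,n^{4(1-H)/k-1},$$
where the infimum is over all estimators based on $Z^\lambda(i/n)$, $1\le i\le n$.
\end{theorem}
\begin{proof}
The map $\lambda\mapsto\kappa_\lambda(2h)$ has a Lipschitz inverse on the image of $[\lambda_1,\lambda_2]$. We project $\hat\kappa_n$ on this image and invert. Proposition \ref{upper} then gives the upper bound. For any estimator and the two values in Proposition \ref{lower}, the sum of the two risks is at least $(\lambda-\lambda')^2/4$. This gives the lower bound.
\end{proof}

\begin{remark}
The assumption $k\ge2$ is essential. For $k=1$ we have $Q_v=y$. Step 1 of Proposition \ref{lower} then shows that nearby positive values of $\lambda$ give nonsingular laws on $[0,1]$, so that no consistent estimator exists.
\end{remark}

\section{Appendix: Tools from Malliavin calculus}

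We refer to \cite{J,N} for the following facts. For $f\in L^2(\R^p)$ and $f'\in L^2(\R^q)$, not necessarily symmetric, the product formula reads
$$I_p(f)I_q(f')=\sum_\pi I_{p+q-2|\pi|}(f\otimes_\pi f').$$
The sum is over the matchings of the variables of $f$ with those of $f'$, and $f\otimes_\pi f'$ is obtained by identifying and integrating the matched variables. One has $\|f\otimes_\pi f'\|_2\le\|f\|_2\|f'\|_2$ and $I_r(f^{\otimes r})=H_r(I_1(f);\|f\|_2^2)$.

On a finite sum of chaoses all the $L^p$ norms, $1\le p<\infty$, are equivalent (hypercontractivity). A nonconstant element of such a sum has a density \cite{Sh}, and so it is a.s. nonzero.

For symmetric $f$, translating the noise by $\psi\in L^2(\R)$ turns $I_p(f)$ into $\sum_r\binom prI_r(\langle f,\psi^{\otimes(p-r)}\rangle)$. By the Cameron--Martin theorem and Pinsker's inequality, this translation moves the law of the noise by at most $\|\psi\|_2/2$ in total variation.

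Finally, let $D$ be the Malliavin derivative and $D^*$ its adjoint. If $V=\sum_jb_j\psi_j$ is a finite sum with $b_j\in\mathbb D^{1,2}$ and $\psi_j\in L^2(\R)$, then $V$ is in the domain of $D^*$, and
\begin{equation}\label{div}
E[(D^*V)^2]=E\|V\|_2^2+\sum_{i,j}E\big[\langle Db_i,\psi_j\rangle\langle Db_j,\psi_i\rangle\big].
\end{equation}

\end{document}
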